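# Learning a Lévy density from exact snapshots: limits of adaptive RKHS regression and the optimal mesh rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a symmetric, square-integrable, compactly supported Lévy density from the probability density of a jump diffusion, observed at positive times on a bounded mesh of size $h$. The diffusion coefficient is one, and the unknown initial law has compact support.

For zero drift, exact data and a time step between $h^d$ and $h$, we show that the adaptive RKHS estimator of Yang, Lu, Gao, Wei and Duan, optimally tuned, behaves like weighted polynomial approximation of degree proportional to $\log(1/h)$. It has an algebraic rate exactly when the weighted Lévy density has an even analytic extension. Every source condition of positive order gives the rate $h^{1-o(1)}$, whereas for the truncated density $e^{-2|y|}$ no regularization parameter gives an error below $c(\log(1/h))^{-5/2}$. For every nonzero density, globally minimizing the hold-out loss makes the error grow faster than any power of $1/h$.

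The data allow much more. For a known drift $-\theta x$ with $\theta\ge0$, and a fixed number $N\ge2$ of observation times, the minimax error on an $H^s$ ball ($s\ge1$ an integer) is of order $\big(h+\log\log(1/\varepsilon)/\log(1/\varepsilon)\big)^s$, where $\varepsilon$ is the accuracy of the data.

**Keywords:** inverse problem; Lévy measure; lower bound; RKHS; bi-level optimization

## 1 Introduction

This paper asks how accurately the Lévy density $\phi(|y|)$ of the jump process $L_t$ in

$$dX_t=-\theta X_t\,dt+dB_t+dL_t \tag{1.1}$$

can be learned from values of the density $p_t$ of $X_t$ on a mesh of size $h$. The number $\theta\ge0$ is known, and the jumps are bounded by $R$. The question arises when distributions can be observed but trajectories cannot.

Yang, Lu, Gao, Wei and Duan [1] discretize the Fokker–Planck equation and regress on $\phi$, using the data-adaptive RKHS penalty of [2]. Under a source condition of order $\beta$ and further hypotheses on the data, they bound the error by $Ch^{\min\{\beta/(\beta+4),\,1/2\}}$. They choose the regularization parameter by bi-level optimization, and their experiments show slopes close to one.

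Other results on this regularization concern random noise in a correctly specified regression. They include minimax rates in the sample size [3, 4] and small-noise rates [5]. For sampled Lévy processes with a Brownian part, logarithmic statistical rates are known [6]. These results do not give a lower bound for exact mesh data, where the regression error is one particular vector determined by $\phi$.

We identify this vector when $\theta=0$. The finite differences are then the *exact* data of a signed measure $\kappa$. This measure charges sums of several jumps, so its support is unbounded. Its moments of order below $c\log(1/h)$ are close to those of $\phi$. Its moments of order above $C\log(1/h)$ are too large for any kernel of moderate norm on $(0,R]$. Moreover, $\kappa$ is the same for all snapshots, so validation rewards fitting it.

Under Assumptions H1 and H2 below, our contributions are the following.

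- For $\theta=0$ and exact data, we bound the optimally tuned estimator from above and below by polynomial approximation errors (Theorem 3.1). Under any source condition the rate is $h^{1-o(1)}$, and the exponent one is sharp for nonconstant $\phi$. For $e^{-2|y|}$, a test density of [1], the rate is at best logarithmic. Higher-order forward differences do not help.
- In the same setting, the global solution of the bi-level problem diverges faster than every power of $1/h$ whenever $\phi\ne0$ (Theorem 4.1).
- For every $\theta\ge0$ and a fixed number $N\ge2$ of observation times, we determine the minimax error on Sobolev balls of integer order (Theorem 5.1). For exact data it is of order $h^s$. When $\theta=0$, the worst-case error of the RKHS estimator is at least $c(\log(1/h))^{-s}$.

Several ideas have precedents. The measure $\kappa$ is an inverse modified equation in the sense of [7]. The use of compact support to improve logarithmic deconvolution rates goes back to Meister [8], and the noise term in Theorem 5.1 is of that kind. DeVore and Zuazua [9] obtained algebraic rates from exact time samples of the heat equation; our problem is nonlinear and has an unknown initial law as well. The Borsuk–Ulam argument follows [10], and identity (5.1) extends the classical integral equation for infinitely divisible densities [11].

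Section 2 describes the estimator, Section 3 analyzes its convergence, and Section 4 treats bi-level selection. Section 5 gives the optimal rate and Section 6 concludes. Technical proofs are in the appendix.

**Preliminaries and notations.** Set $\ell=\log(1/h)$ and $\omega=\ell\log\ell$. Let $\lceil x\rceil_2$ be the least even integer $\ge x$. If $K=\lceil b\ell\rceil_2$ with $b$ fixed, then $C^K=e^{O(\ell)}$, while $K!$ and $K^K$ are $e^{b\omega+O(\ell)}$. We write $\mathcal Mw(\zeta)=\int e^{\zeta y}w(dy)$. The space $\mathcal P_K$ is spanned by the even powers $r^m$ with $2\le m\le K$.

We use the following classical facts on $[-R,R]$; see [12]. A polynomial $S$ of degree less than $K$ satisfies $\|S\|_\infty\le CK\|S\|_2$ and $\|S'\|_\infty\le CK^2\|S\|_\infty$, and its coefficients have absolute sum at most $C^K\|S\|_2$. The $L^2$ distance of a function $U$ from such polynomials is at most $CK^{-1}\|U\|_{H^1}$ (Jackson). This distance decays geometrically in $K$ if and only if $U$ extends analytically to a neighborhood of $[-R,R]$ (Bernstein).

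## 2 Adaptive kernel regression with exact snapshots

### 2.1 Model and data

Fix $R,R_1,M_0>0$. Let $W=(-R_1,R_1)$ and $\Omega=[-R_1-R,R_1+R]$.

**Assumption H1.** The density $\phi\ge0$ vanishes outside $(0,R]$ and satisfies $\|\phi\|_{L^2}\le M_0$. The law $p_0$ of $X_0$ is supported in $[-R,R]$, and $X_0$, $B$, $L$ are independent.

**Assumption H2.** The mesh is $x_j=jh$ with $h=R/n$. The time step satisfies $h^d\le\tau\le h$ for a fixed $d\ge1$. The times $t_1<\dots<t_N$ are fixed and lie in $[T_0,T_1]\subset(0,\infty)$. Fixed weights $a_0,\dots,a_q$ satisfy $a_q\ne0$, $\sum a_l=0$ and $\sum la_l=1$. The data are

$$\mathcal D=\{p_{t_i+l\tau}(x_j):\ 1\le i\le N,\ 0\le l\le q,\ x_j\in\Omega\}.$$

The case $q=1$ is the forward difference of [1]. All statements concern sufficiently small $h$. Unless indicated otherwise, constants depend only on $R,R_1,M_0,\theta,d,T_0,T_1$ and the weights. In particular, Theorems 3.1 and 4.1 also cover a time mesh in $[T_0,T_1]$ that refines with $h$.

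Let $\Psi(\zeta)=\zeta^2/2+2\int_0^R(\cosh\zeta r-1)\phi(r)\,dr$. Solving (1.1) gives $p_t=\nu_t*g_t$, where $\nu_t$ is the law of $e^{-\theta t}X_0$ and

$$\mathcal Mg_t(\zeta)=\exp\int_0^t\Psi(e^{-\theta u}\zeta)\,du. \tag{2.1}$$

Thus $0<\mathcal Mg_t(i\xi)\le e^{-v_t\xi^2/2}$, with $v_t=\int_0^te^{-2\theta u}du$. Fourier inversion yields

$$\|p_t^{(m)}\|_\infty\le C^{m+1}\sqrt{m!}. \tag{2.2}$$

Put $Q_t(x,r)=p_t(x+r)+p_t(x-r)-2p_t(x)$. By Taylor's formula, for all $x,r$ and even $K\ge2$,

$$\Big|Q_t(x,r)-2\sum_{m=2,4,\dots,K}\frac{p_t^{(m)}(x)}{m!}\,r^m\Big|\le C^KK^{-K/2}r^{K+2}. \tag{2.3}$$

### 2.2 The adaptive RKHS estimator

The exploration measure of [1] has density

$$\rho(r)=\frac1{ZN}\sum_i\int_W|Q_{t_i}(x,r)|\,dx,\qquad 0<r\le R,$$

where $Z$ normalizes it. We write $\|\cdot\|$ for the norm of $L^2_\rho$. The normal operator is $\mathcal L=\mathcal A^*\mathcal A$, where $\mathcal A\psi(i,x)=\int_0^RQ_{t_i}(x,r)\psi(r)\,dr$ and outputs have squared norm $N^{-1}\sum_i\int_W|\cdot|^2dx$. A *source condition of order* $\beta$ means $\phi\in\mathcal L^{\beta/2}(L^2_\rho)$.

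Let $r_k=kh$, and let $\mathcal S_h$ consist of the functions $\psi$ with a constant value $\psi_k$ on each $(r_{k-1},r_k]$, $1\le k\le n$. Put $\mu_\psi=h\sum_k\psi_k\delta_{r_k}$. For $\theta=0$ and $x_j\in W$, the regression operator and its data are

$$(A\psi)_{ij}=\int Q_{t_i}(x_j,r)\,\mu_\psi(dr),\qquad f_{ij}=\frac1\tau\sum_la_l\,p_{t_i+l\tau}(x_j)-\frac{Q_{t_i}(x_j,h)}{2h^2}.$$

Adjoints refer to

$$|u|^2=\frac hN\sum_{i,j}u_{ij}^2,\qquad\langle\psi,\chi\rangle_h=h\sum_k\hat\rho_k\psi_k\chi_k,\qquad\hat\rho_k=\frac h{ZN}\sum_{i,j}|Q_{t_i}(x_j,r_k)|.$$

Substituting $c_k=h\hat\rho_kz_k$ in the loss [1, (2.26)] gives $|A\psi-f|^2+\lambda\langle z,\psi\rangle_h$ with $\psi=A^*Az$. The estimator is therefore

$$\hat\phi_\lambda=S_\lambda f,\qquad S_\lambda=\big((A^*A)^2+\lambda\big)^{-1}A^*AA^*.$$

In [1], the endpoints of $W$ are added with one-sided stencils when they are mesh points. We use only the open window, which makes no difference if $R_1/R$ is irrational.

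The singular value decomposition gives all the properties of $S_\lambda$ that we need:

$$\begin{gathered}\|S_\lambda\|_{\rm op}\le\lambda^{-1/4},\qquad\|A(I-S_\lambda A)\|_{\rm op}\le\lambda^{1/4},\qquad 0\le S_\lambda A\le I,\qquad0\le AS_\lambda\le I,\\ S_\lambda f=A^*v\ \text{ for some } v \text{ with }|v|\le\lambda^{-1/2}|f|.\end{gathered}\tag{2.4}$$

For $P\in\mathcal P_K$, let $P^h\in\mathcal S_h$ have the values $P(r_k)/\hat\rho_k$. Then $\langle\psi,P^h\rangle_h=\int P\,d\mu_\psi$.

**Lemma 2.1 (Weights).** *Assume H1 and H2, with any $\theta\ge0$.*

(i) *We have $\rho(r)=r^2\rho_1(r)$, where $c\le\rho_1\le C$, $\rho_1$ is $C$-Lipschitz, and $\rho_1(r)=\rho_1(0)+O(r^2)$. Also $|\hat\rho_k/r_k^2-\rho_1(r_k)|\le Ch$. Hence $\|\psi\|\asymp\|\psi\|_h$ on $\mathcal S_h$.*

(ii) *For $P\in\mathcal P_K$, the coefficients of $P$ have absolute sum at most $C^K\|P/\rho\|$, and $\|P^h-P/\rho\|\le CK^5h\|P/\rho\|$.*

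## 3 Convergence and lower bounds for the RKHS-regularized estimator

### 3.1 Main results

Let $\Pi_K$ be the orthogonal projection of $L^2_\rho$ onto $\{P/\rho:P\in\mathcal P_K\}$. Define

$$E_K(\phi)=\|\phi-\Pi_K\phi\|,\qquad \operatorname{Err}_h(\phi)=\inf_{\lambda>0}\|\hat\phi_\lambda-\phi\|.$$

A lower bound on $\operatorname{Err}_h$ applies to every parameter choice rule, even one that knows $\phi$.

**Theorem 3.1.** *Assume H1, H2 and $\theta=0$.*

(i) *For each even $k$ with $6\ell/\log\ell\le k\le\ell$, there is a $\lambda$, independent of $\phi$ and $p_0$, such that*
$$\|\hat\phi_\lambda-\phi\|\le CE_k(\phi)+C^kh.$$

(ii) *Fix $r_0\in(0,R)$. If $\int_{r_0}^R\phi\ge h$, then, with $C$ also depending on $r_0$,*
$$\operatorname{Err}_h(\phi)\ge E_{C\ell}(\phi)-Ch\ell^5.$$

Every fixed $\phi\ne0$ meets the condition in (ii) for some $r_0$ and all small $h$. For an integer $s\ge1$, let $\mathcal F_s=\{\phi\ge0:\|\phi\|_{H^s(0,R)}\le M_0\}$.

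**Corollary 3.2.** *Assume H1, H2 and $\theta=0$, and fix $p_0$. In (a)–(c), $\phi$ is fixed and constants may depend on $\phi$, $p_0$ and the times.*

(a) *$\operatorname{Err}_h(\phi)=O(h^\alpha)$ for some $\alpha>0$ if and only if $\rho\phi$ agrees almost everywhere on $(0,R)$ with an even function analytic near $[-R,R]$.*

(b) *If $\phi$ satisfies a source condition of some order $\beta>0$, then $\operatorname{Err}_h(\phi)\le he^{C\ell/\log\ell}=h^{1-o(1)}$. If $\phi$ is also nonconstant, then $\operatorname{Err}_h(\phi)\ge ch$.*

(c) *If $\phi(r)=e^{-2r}$ on $(0,R]$, then $\operatorname{Err}_h(\phi)\ge c\,\ell^{-5/2}$.*

(d) *$\sup_{\phi\in\mathcal F_s}\operatorname{Err}_h(\phi)\ge c_s\,\ell^{-s}$.*

By (a), a nonzero density that vanishes on a subinterval has no algebraic rate, however smooth it is. This happens whenever $R$ exceeds the largest possible jump.

**Remark 3.3 (Relation to the known rate).** Theorem 3.2 of [1] also assumes that the $p_{t_i}$ are supported in the window and that $\rho$ is constant away from zero. Our densities are everywhere positive. Part (b) keeps the source condition and replaces the other hypotheses by the model itself. Parts (c) and (d) do not contradict that theorem.

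### 3.2 Error decomposition and proof of the main theorem

The following four lemmas assume H1, H2 and $\theta=0$. They are proved in Appendix A.2. Define a signed measure on $(0,\infty)$ by

$$\kappa(dr)=\frac1\tau\sum_{l=1}^qa_l\,g_{l\tau}(r)\,dr-\frac1{2h^2}\delta_h(dr).$$

**Lemma 3.4 (Modified Lévy measure).** *We have $f_{ij}=\int Q_{t_i}(x_j,r)\,\kappa(dr)$.*

(i) *For fixed $b\ge1$ and even $m$ with $2\le m\le b\ell$,*
$$\int r^m\,d|\kappa|\le C_b^m,\qquad\Big|\int r^m\,d\kappa-\int r^m\phi\,dr\Big|\le C_b^mh.$$
*In particular $|f|\le C$.*

(ii) *If $\int_{r_0}^R\phi\ge h$, then $|\int r^md\kappa|\ge(2R)^m$ for all even $m\ge b_0\ell$, where the constant $b_0$ depends also on $r_0$.*

**Lemma 3.5 (Approximation).** *For fixed $b$ and even $K$ with $2\le K\le b\ell$, there is $\psi_K\in\{P^h:P\in\mathcal P_K\}$ such that $\mu_{\psi_K}-\kappa$ annihilates $\mathcal P_K$. It satisfies*

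$$\|\psi_K-\Pi_K\phi\|\le C_b^Kh,\qquad\sup_{x\in\mathbb R,\ t\in[T_0,T_1]}\Big|\int Q_t(x,\cdot)\,d(\mu_{\psi_K}-\kappa)\Big|\le C_b^KK^{-K/2}.$$

**Lemma 3.6 (Stability).** *There is $\gamma\in(0,1)$ with the following property. If $z\in\mathcal S_h$, $\|z\|\le M$ and $|Az|\le\eta M$ with $\eta\ge h^{1/h}$, then for all even $m\ge2$,*
$$\Big|\int r^m\,d\mu_z\Big|\le C\,m!\,h^{-1/2}M\eta^\gamma.$$

**Lemma 3.7 (Overfitting).** *Suppose $\int_{r_0}^R\phi\ge h$. For each $\alpha\ge1$ there is $b_\alpha$, depending also on $r_0$, such that every $\psi\in\mathcal S_h$ with $|A\psi-f|\le e^{-b_\alpha\omega}$ has $\|\psi\|\ge h^{-\alpha}$.*

Write $u_K=f-A\psi_K$. Lemma 3.5 gives the decomposition

$$\hat\phi_\lambda=\psi_K-(I-S_\lambda A)\psi_K+S_\lambda u_K,\qquad\|\psi_K\|\le C^K,\quad|u_K|\le C^KK^{-K/2}. \tag{3.1}$$

**Proof of Theorem 3.1.** (i) Take $K=\lceil8k/\gamma\rceil_2$ and $\lambda=K^{-K}$. The lower restriction on $k$ gives $k^{-k}\le h^3$. By (2.4) and Lemma 3.5,

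$$\|S_\lambda u_K\|\le C^kK^{-K/4}\le C^kh,\qquad\|\psi_K-\phi\|\le E_k(\phi)+C^kh.$$

It remains to bound $z=(I-S_\lambda A)\psi_K$. We have $\|z\|\le C^k$ and $|Az|\le C^kK^{-K/4}$. For even $2\le m\le k$, Lemma 3.6 gives

$$\Big|\int r^md\mu_z\Big|\le C^k\,k!\,h^{-1/2}k^{-2k}\le C^kh^2.$$

By Lemma 2.1(ii), $|\langle z,\psi_k\rangle_h|\le C^kh^2$. Since $0\le I-S_\lambda A\le I$,

$$\|z\|_h^2\le\langle z,\psi_K\rangle_h\le\|z\|_h\|\psi_K-\psi_k\|_h+C^kh^2.$$

Finally, $\|\psi_K-\psi_k\|\le E_k(\phi)+C^kh$. Thus $\|z\|\le CE_k(\phi)+C^kh$.

(ii) Since $E_K(\phi)\le\|\phi\|$, we need only consider those $\lambda$ for which $\|\hat\phi_\lambda\|\le2\|\phi\|$. Put $b=b_1+1$, with $b_1$ from Lemma 3.7.

Suppose $\lambda^{1/4}\le e^{-b\omega}$. With $K=\lceil2b\ell\rceil_2$, (2.4) and (3.1) give

$$|A\hat\phi_\lambda-f|\le\lambda^{1/4}\|\psi_K\|_h+|u_K|\le e^{-b\omega+O(\ell)}\le e^{-b_1\omega}.$$

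Lemma 3.7 then gives $\|\hat\phi_\lambda\|\ge1/h$, which we have excluded.

Hence $\lambda^{1/4}>e^{-b\omega}$, and $\hat\phi_\lambda=A^*v$ with $|v|\le Ce^{2b\omega}$. The values of $A^*v$ are $F(r_k)/\hat\rho_k$, where $F(r)=\frac hN\sum_{i,j}v_{ij}Q_{t_i}(x_j,r)$. Now take $K=\lceil(4b+2)\ell\rceil_2$. By (2.3), some $P\in\mathcal P_K$ satisfies

$$|F(r)-P(r)|\le e^{-\omega+O(\ell)}r^2\qquad(0\le r\le R).$$

Thus $\|\hat\phi_\lambda-P^h\|\le h$. Lemma 2.1(ii) gives first $\|P/\rho\|\le C$ and then $\|\hat\phi_\lambda-P/\rho\|\le Ch\ell^5$. The triangle inequality completes the proof. ∎

Corollary 3.2 follows from estimates of $E_K$, which are given in Appendix A.3.

## 4 Divergence of bi-level hyperparameter selection

Split the times $t_i$ into nonempty training and validation sets. Construct $\hat\phi_\lambda$, including its reproducing kernel, from the training set. The upper level minimizes

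$$V(\lambda)=|A_{\rm val}\hat\phi_\lambda-f_{\rm val}|^2.$$

By Lemma 2.1, the $L^2_\rho$ norms of the two sets are equivalent.

**Theorem 4.1.** *Assume H1, H2 and $\theta=0$, and fix $\phi\ne0$. Let $\lambda_h$ satisfy $V(\lambda_h)\le h^{-1}\inf_{\lambda>0}V(\lambda)+h^{1/h}$, as any global minimizer does. Then for every $\alpha>0$,*

$$h^\alpha\|\hat\phi_{\lambda_h}-\phi\|\to\infty\qquad\text{as }h\to0.$$

**Proof.** Fix $b\ge1$. Set $k=\lceil b\ell\rceil_2$, $K=\lceil2k/\gamma\rceil_2$ and $\lambda=K^{-2K}$. Apply (3.1) to the training set and let $z=\hat\phi_\lambda-\psi_K$. By (2.4),

$$\|z\|\le e^{O(\ell)},\qquad|A_{\rm tr}z|\le e^{O(\ell)}K^{-K/2}.$$

Lemma 3.6 gives $|\int r^md\mu_z|\le m!\,e^{O(\ell)}k^{-k}$ for even $m\ge2$. Insert these bounds into (2.3) at order $k$, and use (2.2). For every $x$ and every $t\in[T_0,T_1]$,

$$\Big|\int Q_t(x,\cdot)\,d\mu_z\Big|\le e^{O(\ell)}\big(\sqrt{k!}\,k^{-k}+k^{-k/2}\big)\le e^{O(\ell)}k^{-k/2}.$$

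The residual bound of Lemma 3.5 also holds at the validation times. Hence $V(\lambda)\le e^{-b\omega+O(\ell)}$, and the same bound holds for $V(\lambda_h)$. Since $b$ is arbitrary, Lemma 3.7 for the validation set shows that $\|\hat\phi_{\lambda_h}\|$ eventually exceeds every power of $1/h$. ∎

The theorem applies even under a source condition, when the best parameter gives the error $h^{1-o(1)}$. It does not cover gradient descent stopped far from the minimum value, but Theorem 3.1(ii) does.

## 5 The optimal rate for mesh data

Suppose that each entry of $\mathcal D$ is observed with an error of at most $\varepsilon\ge0$. Define

$$\mathcal R_s(h,\varepsilon)=\inf_\Phi\ \sup\big\{\|\Phi(y)-\phi\|:\ \phi\in\mathcal F_s,\ p_0\text{ as in H1},\ |y-\mathcal D|_\infty\le\varepsilon\big\},$$

where $\Phi$ ranges over all maps from data to functions. By Lemma 2.1, the loss is uniformly equivalent to the norm of $L^2(r^2dr)$.

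**Theorem 5.1.** *Assume H2 with $N\ge2$. Let $\theta\ge0$, and let $s\ge1$ be an integer. For small $h$ and $\varepsilon$,*

$$\mathcal R_s(h,\varepsilon)\asymp\Big(h+\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^s,$$

*where the fraction is zero if $\varepsilon=0$. The constants also depend on $s$ and the times. The upper bound uses only $p_{t_1}$ and $p_{t_2}$ on the mesh in $W$. The lower bound holds even if $p_0$ is known.*

The densities have unbounded support, but only a bounded window is observed. The next lemma, proved in Appendix A.1, overcomes this by using the positivity of $\mathcal Mg_t(i\xi)$. Put $\zeta_0=\min\{1,1/(4R)\}$, so that $|\mathcal M\nu_t-1|\le1/2$ on $|\zeta|\le\zeta_0$.

**Lemma 5.2 (Observation on a window).** *Assume H1 and let $t\in[T_0,T_1]$. Let $w$ be a real measure on $[-3R,3R]$ of total variation at most one. If $|w*p_t(x_j)|\le\varepsilon$ for all $x_j\in W$, then $|\mathcal Mw(\zeta)|\le C(\varepsilon+h^{1/h})^c$ for all complex $|\zeta|\le1$.*

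**Proof of Theorem 5.1.** For the upper bound, select any admissible pair $(\tilde\phi,\tilde p_0)$ that fits the data in $W$ at $t_1$ and $t_2$ to accuracy $\varepsilon$. Set $\eta=\varepsilon+h^{1/h}$.

*Step 1: an equation with compactly supported coefficients.* Let $t\in\{t_1,t_2\}$. By (2.1),

$$\log\mathcal Mg_t(\zeta)=v_t\zeta^2/2+\int(e^{\zeta y}-1)\,\Gamma_t(dy)$$

for a measure $\Gamma_t$ on $[-R,R]$ of mass at most $C$. Put $\mathcal Tp=xp+v_tp'$ and $\chi=y\nu_t+\nu_t*(y\Gamma_t)$. Differentiating $\mathcal Mp_t=\mathcal M\nu_t\,\mathcal Mg_t$ gives

$$\nu_t*\mathcal Tp_t=\chi*p_t. \tag{5.1}$$

The same identity holds with tildes. The measure $w=\tilde\nu_t*\chi-\nu_t*\tilde\chi$ is supported in $[-3R,3R]$, has total variation at most $C$, and satisfies

$$w*p_t=\nu_t*\tilde\nu_t*\mathcal T(p_t-\tilde p_t)-\nu_t*\tilde\chi*(p_t-\tilde p_t).$$

By Lemma A.1, applied to $p_t-\tilde p_t$, the right side is $O(\eta^c)$ on $W$. Lemma 5.2 gives $\mathcal Mw=O(\eta^c)$ on the unit disc, with a smaller $c$.

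*Step 2: eliminating the initial law.* Let $H_t=\log\mathcal Mp_t-\log\mathcal M\tilde p_t$ on $|\zeta|\le\zeta_0$. Then $H_t(0)=0$ and $\mathcal Mw=\mathcal M\nu_t\,\mathcal M\tilde\nu_t\,H_t'$, so $H_t=O(\eta^c)$. With $\Delta=t_2-t_1$, (2.1) gives

$$H_{t_2}(\zeta)-H_{t_1}(e^{-\theta\Delta}\zeta)=\int_0^\Delta(\Psi-\tilde\Psi)(e^{-\theta u}\zeta)\,du.$$

Cauchy's estimates yield $|\int r^m(\phi-\tilde\phi)\,dr|\le C^mm!\,\eta^c$ for even $m\ge2$.

*Step 3: from moments to the norm.* Let $U$ be the odd extension of $r(\phi-\tilde\phi)$. It belongs to $H^1(-R,R)$. By Step 2, its projection onto polynomials of degree less than $K$ has norm at most $C^KK!\,\eta^c$. Jackson's inequality, followed by Sobolev interpolation on $(0,R)$, gives

$$\|U\|_2\le C^KK!\,\eta^c+CK^{-1}\|U\|_2^{1-1/s}.$$

Thus $\|U\|_2\le C^KK!\,\eta^c+CK^{-s}$. Take $K=\lfloor c'\log(1/\eta)/\log\log(1/\eta)\rfloor$ with $c'$ small. The first term is then at most $\eta^{c/2}\le K^{-s}$. Since $1/K\asymp h+\log\log(1/\varepsilon)/\log(1/\varepsilon)$, the upper bound follows.

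*Step 4: the lower bound.* Fix $p_0$. Let $e_0,\dots,e_K$ be $L^2$-normalized copies of a smooth bump, with disjoint supports of length $\asymp1/K$ in $[R/2,R]$. For a unit vector $u\in\mathbb R^{K+1}$, set

$$\phi_u=\frac{M_0}{2\sqrt R}+c_0K^{-s}\sum_ku_ke_k.$$

For small $c_0$ we have $\phi_u\in\mathcal F_s$, and $\|\phi_u-\phi_{-u}\|\ge cK^{-s}$.

First let $K\le C/h$ be the number of entries of $\mathcal D$. The data depend continuously on $u$. By the Borsuk–Ulam theorem, some pair $\phi_u,\phi_{-u}$ has identical data. Hence $\mathcal R_s\ge ch^s$.

Next let $K=\lceil2\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$. Choose $u$ so that the moments of $\sum u_ke_k$ of orders $2,4,\dots,2K$ vanish. By (2.1) and Taylor's formula for the cosine, the characteristic functions of the two laws at time $t$ differ by at most

$$Ce^{-v_t\xi^2/2}\frac{(R\xi)^{2K+2}}{(2K+2)!}.$$

The densities therefore differ by at most $C^KK^{-K}\le\varepsilon$. Hence $\mathcal R_s\ge cK^{-s}$. ∎

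In particular, for $\theta=0$ and each $s$, the exact data determine $e^{-2r}$ with error $O(h^s)$ within a Sobolev ball. The RKHS estimator computed from the same data has error at least $c(\log(1/h))^{-5/2}$.

## 6 Conclusion

For a Brownian motion with bounded symmetric jumps, finite-difference RKHS regression on exact data resolves only about $\log(1/h)$ polynomial degrees of freedom. This suffices for the rate $h^{1-o(1)}$ under a source condition. The data determine about $1/h$ degrees of freedom, although using all of them requires accuracy $h^{c/h}$.

We do not claim that the recovery map in Theorem 5.1 is computationally efficient. Theorems 3.1 and 4.1 use zero drift, which makes $\kappa$ common to all snapshots, so they do not cover the experiments with drift in [1]. Extending them to nonzero drift, and Theorem 5.1 to nonlinear drift, remains open.

## Appendix A. Technical results and proofs

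### A.1 Interpolation, positivity and weights

**Lemma A.1.** *Fix $D>0$. Suppose that $F$ satisfies bounds of the form (2.2), and that $|F(x_j)|\le\varepsilon$ for $x_j\in W$. Then $|F|+|F'|\le C(\varepsilon+h^{1/h})^c$ on $[-D,D]$, with constants depending also on $D$.*

**Proof.** For $2\le K\le R_1/h$, interpolate $F$ at the mesh points $0,\sigma,\dots,(K-1)\sigma$, where $\sigma=h\lfloor R_1/(Kh)\rfloor\ge R_1/(2K)$. On the complex disc of radius $D+1$, the $j$th Lagrange polynomial is bounded by

$$\frac{(CK)^{K-1}}{j!\,(K-1-j)!}\le C^K.$$

Its derivative is therefore at most $C^K$ on $[-D,D]$.

The interpolation error has $K$ zeros, and its derivative has $K-1$ zeros by Rolle's theorem. Both are thus at most $C^K\|F^{(K)}\|_\infty/(K-1)!$ on $[-D,D]$. Consequently,

$$|F|+|F'|\le C_1^K(\varepsilon+K^{-K/2})$$

with some $C_1\ge2$. We may assume that $\eta=\varepsilon+h^{1/h}$ is small. Choose $K=\lfloor\min\{R_1/h,\ \log(1/\eta)/(2\log C_1)\}\rfloor$. Then $C_1^K\varepsilon\le\eta^{1/2}$, and $C_1^KK^{-K/2}\le C\eta^c$ in either case of the minimum. ∎

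**Proof of Lemma 5.2.** Let $\eta=\varepsilon+h^{1/h}$. The measure $u=w*\nu_t$ is supported in $[-4R,4R]$. Parseval's identity and Lemma A.1 give

$$\frac1{2\pi}\int|\mathcal Mu(i\xi)|^2\,\mathcal Mg_t(i\xi)\,d\xi=\int(w*p_t)\,du\le C\eta^c.$$

The integrand on the left is nonnegative, and it is at least $c|\mathcal Mw(i\xi)|^2$ for $|\xi|\le\zeta_0$. The function $\mathcal Mw$ is bounded by $C$ on $|\zeta|\le2$, so it is Lipschitz on the segment $[-i\zeta_0,i\zeta_0]$. It is therefore $O(\eta^{c/3})$ on that segment.

Apply the two-constants theorem in the disc $|\zeta|<2$ slit along the segment. The harmonic measure of the slit is bounded below on the unit disc, which proves the claim. ∎

**Proof of Lemma 2.1.** (i) Let $\Lambda_r(y)=(r-|y|)_+/r^2$. Then

$$\frac{Q_t(x,r)}{r^2}=\Lambda_r*p_t''(x)=\int_{-1}^1(1-|y|)\,p_t''(x+ry)\,dy.$$

This function is bounded and Lipschitz in $(x,r)$, and it equals $p_t''(x)+O(r^2)$. For the probability measure $u=\Lambda_r*\nu_t$ on $[-2R,2R]$,

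$$-\int\frac{Q_t(x,r)}{r^2}\,u(dx)=\frac1{2\pi}\int\xi^2|\mathcal Mu(i\xi)|^2\,\mathcal Mg_t(i\xi)\,d\xi\ge c.$$

Letting $h\to0$ in Lemma A.1 shows that $\sup_W|Q_t|/r^2\ge c$. Lipschitz continuity gives $\int_W|Q_t|\,dx\ge cr^2$. The assertions about $\rho_1$ follow, and the one about $\hat\rho_k$ is a Riemann sum estimate.

(ii) The odd polynomial $U=P/r$ satisfies $\|U\|_2\asymp\|P/\rho\|$, which gives the coefficient bound. The function $P/r^2=\int_0^1U'(yr)\,dy$ and its derivative are at most $CK^5\|U\|_2$. Now apply (i). ∎

### A.2 Proofs of the four key lemmas

**Proof of Lemma 3.4.** For $\theta=0$ we have $p_{t+u}=g_u*p_t$, and $g_u$ is even. Hence

$$p_{t+u}(x)-p_t(x)=\int_0^\infty Q_t(x,r)g_u(r)\,dr,$$

which gives the formula for $f$. Put $M_{m,j}=(\Psi^j)^{(m)}(0)$ and $\sigma_j=\sum_la_ll^j$. Expanding $\mathcal Mg_u=e^{u\Psi}$ gives, for even $m\ge2$,

$$\int r^md\kappa=\frac12\sum_{j\ge1}\frac{\sigma_j\tau^{j-1}}{j!}M_{m,j}-\frac12h^{m-2}. \tag{A.1}$$

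The Taylor coefficients of $\Psi$ are nonnegative and at most those of $Ce^{R\zeta}$. Thus $0\le M_{m,j}\le C^j(jR)^m$.

(i) Since $\sigma_1=1$, the term $j=1$ and the last term of (A.1) add up to $\int r^m\phi\,dr+O(h^2)$. For $j\ge2$ we have $j\le2be^{(j-2)/b}$. With $m\le b\ell$ and $\tau\le h$, this gives $\tau^{j-1}j^m\le h(2b)^m$. The remaining terms therefore sum to at most $Ch(2bR)^m$ in absolute value.

Replacing $a_l$ by $|a_l|$ bounds $\int r^md|\kappa|$. Since $|Q_t|\le Cr^2$, we obtain $|f|\le C$.

(ii) Choose $j_0\ge1$ such that $\sigma_j/a_q\ge1/2$ for all $j\ge j_0$. Fix an integer $J\ge j_0$ with $Jr_0\ge4j_0R$. The Taylor coefficients of $\Psi$ dominate those of $h(2\cosh r_0\zeta-2)$. Hence, for large even $m$,

$$M_{m,J}\ge h^Jr_0^m\big(2J^m-4^J(J-1)^m\big)\ge h^J(Jr_0)^m.$$

The terms of (A.1) with $j\ge j_0$ all have the same sign. Keeping only $j=J$ among them and using $\tau\ge h^d$, we find

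$$\Big|\int r^md\kappa\Big|\ge c\,h^{(d+1)J}(4j_0R)^m-C(j_0R)^m.$$

This is at least $(2R)^m$ for $m\ge b_0\ell$, if $b_0$ is large. ∎

**Proof of Lemma 3.5.** By Lemma 2.1, $\|S^h\|_h\asymp\|S/\rho\|$ for $S\in\mathcal P_K$. Let $\psi_K$ be the Riesz representative of the functional $S^h\mapsto\int S\,d\kappa$ on $\{S^h:S\in\mathcal P_K\}$. Then $\mu_{\psi_K}-\kappa$ annihilates $\mathcal P_K$.

Write $\Pi_K\phi=P_*/\rho$. For $\|S/\rho\|\le1$, Lemmas 2.1 and 3.4(i) give

$$\langle P_*^h,S^h\rangle_h=\int\frac{SP_*}\rho\,dr+O(C^Kh)=\int S\phi\,dr+O(C^Kh)=\int S\,d\kappa+O(C_b^Kh).$$

Hence $\|\psi_K-P_*^h\|\le C_b^Kh$, and the first estimate follows from Lemma 2.1(ii).

By Cauchy–Schwarz, every $\psi\in\mathcal S_h$ satisfies

$$\int r^md|\mu_\psi|\le CR^m\|\psi\|\qquad(m\ge1). \tag{A.2}$$

Integrate the expansion (2.3) against $\mu_{\psi_K}-\kappa$. The polynomial part vanishes. The remainder is bounded by (A.2) and Lemma 3.4(i), which gives the second estimate. ∎

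**Proof of Lemma 3.6.** Let $w=h\sum_kz_k(\delta_{r_k}+\delta_{-r_k}-2\delta_0)$. Since $h\sum r_k^{-2}\le C/h$, its total variation is at most $Ch^{-1/2}M$. Also $w*p_{t_i}(x_j)=(Az)_{ij}$. For at least one $i$, all these values are at most $h^{-1/2}\eta M$ in modulus.

Lemma 5.2 gives $|\mathcal Mw|\le Ch^{-1/2}M\eta^\gamma$ on the unit disc. Now apply Cauchy's estimates to $(\mathcal Mw)^{(m)}(0)=2\int r^md\mu_z$. ∎

**Proof of Lemma 3.7.** Set

$$b=\max\{b_0,2\alpha+2\},\qquad b_\alpha=(b+1)/\gamma,\qquad m=\lceil b\ell\rceil_2,\qquad K=\lceil2b_\alpha\ell\rceil_2.$$

Suppose $\|\psi\|<h^{-\alpha}$, and put $z=\psi-\psi_K$. Then $\|z\|\le e^{O(\ell)}$ and $|Az|\le e^{-b_\alpha\omega+O(\ell)}$. Lemma 3.6 gives

$$\Big|\int r^md\mu_z\Big|\le e^{(b-\gamma b_\alpha)\omega+O(\ell)}\le R^m.$$

On the other hand, $m\le K$, so $\mu_{\psi_K}$ and $\kappa$ have the same $m$th moment. Lemma 3.4(ii) and (A.2) give

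$$\Big|\int r^md\mu_z\Big|\ge(2^m-Ch^{-\alpha})R^m\ge2R^m,$$

because $2^m\ge h^{-\alpha-1}$. This is a contradiction. ∎

### A.3 Proof of Corollary 3.2

Let $U$ be the odd extension of $\rho\phi/r$. For even $K$, Lemma 2.1 shows that $E_K(\phi)$ is comparable to the $L^2(-R,R)$ distance of $U$ from polynomials of degree less than $K$.

**(a)** If $E_K$ decays geometrically, Theorem 3.1(i) with $k=\lceil c\ell\rceil_2$ and small $c$ gives an algebraic rate. Conversely, an algebraic rate and Theorem 3.1(ii) force geometric decay of $E_K$; the case $\phi=0$ is trivial.

By Bernstein's theorem, geometric decay means that $U$ is analytic near $[-R,R]$. This is the stated condition, because an analytic extension of $\rho\phi$ must vanish at zero when $\phi\in L^2$.

**(b)** We may assume $\beta\le1$. Split the spectrum of $\mathcal L^{1/2}$ at $\sigma>0$ and use the polar decomposition of $\mathcal A$. This gives $\phi=\mathcal A^*v+\phi_2$, where $v$ has norm at most $C\sigma^{\beta-1}$ and $\|\phi_2\|\le C\sigma^\beta$. By (2.3),

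$$E_k(\phi)\le C^kk^{-k/2}\sigma^{\beta-1}+C\sigma^\beta.$$

Taking $\sigma=k^{-k/2}$ yields $E_k(\phi)\le C^kk^{-\beta k/2}$. Theorem 3.1(i) with $k=\lceil6\ell/(\beta\log\ell)\rceil_2$ gives the upper bound.

By (a), $\rho_1\phi$ is analytic, so $\phi$ is Lipschitz. On an interval $I\Subset(0,R)$, the $L^2$ distance of $\phi$ from $\mathcal S_h$ is $h\|\phi'\|_{L^2(I)}/\sqrt{12}+o(h)$. This gives the lower bound.

**(c)** Here $U(r)=\rho_1(0)(r-2r|r|)+O(|r|^3)$. Hence, for all real $y$,

$$U(R\sin y)\cos y=\rho_1(0)\big(Ry-2R^2y|y|\big)+O(|y|^3).$$

Choose a Schwartz function $\chi$ with Fourier support in $[2,3]$ and $\int y|y|\chi(y)\,dy\ne0$. This is possible because the Fourier transform of $y|y|$ is a nonzero multiple of $\xi^{-3}$ away from zero.

The function $\chi(Ky)$ annihilates $y$ and all trigonometric polynomials of degree at most $K$. Thus, for large $K$ and every polynomial $S$ of degree less than $K$,

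$$cK^{-3}\le\Big|\int_{\mathbb R}(U-S)(R\sin y)\cos y\;\chi(Ky)\,dy\Big|\le CK^{-1/2}\|U-S\|_2.$$

The last step is Cauchy–Schwarz on each period, summed using the decay of $\chi$. Hence $E_K(\phi)\ge cK^{-5/2}$, and Theorem 3.1(ii) applies.

**(d)** Take $K=\lceil C\ell\rceil_2$, with $C$ from Theorem 3.1(ii) for $r_0=R/2$. Let $\phi(r)=\sigma\sin^2(4\pi Kr/R)$ with $\sigma=c_0K^{-s}$. For small $c_0$ we have $\phi\in\mathcal F_s$, and $\int_{R/2}^R\phi\ge h$ for small $h$.

The interval $[R/2,R]$ contains $2K$ periods of $\phi$, and $c_1\phi\le U\le C\phi$ there. A polynomial of degree less than $K$ stays on one side of the level $c_1\sigma/2$ on at least $K$ of these periods. On a fixed fraction of each such period, it differs from $U$ by at least $c_1\sigma/4$. Thus $E_K(\phi)\ge c\sigma$, and Theorem 3.1(ii) applies. ∎

**Remark A.2 (The source condition can hold).** The operator $\mathcal L$ depends on $\phi$, so we check that (b) is not vacuous. Take $p_0=\delta_0$ and $v=-\Lambda_a$ at every time, with $0<a<R_1$. Then

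$$\mathcal A^*v(r)=\frac1{\pi N\rho(r)}\sum_{j=1}^N\int(1-\cos r\xi)\,\mathcal Mg_{t_j}(i\xi)\,\mathcal M\Lambda_a(i\xi)\,d\xi>0.$$

This function is uniformly bounded and Lipschitz, and it depends continuously on $\phi$. For small $\sigma$, Schauder's theorem on the continuous functions $0\le\phi\le M_0/\sqrt R$ gives a solution of $\phi=\sigma\mathcal A^*v$. It satisfies the source condition with $\beta=1$.

As $\sigma\to0$, $\phi/\sigma$ tends to the function $\mathcal A^*v$ of the model without jumps. By analyticity of the numerator and Fourier uniqueness, two different widths $a$ give nonproportional limits. One of the two therefore gives a nonconstant $\phi$.
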